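# Looping Suffix Tree-Based Prediction in Arbitrary Finite POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the representation theorem for looping prediction suffix trees (PSTs) from deterministic POMDPs to all finite POMDPs. For every $n$-state environment and every $\varepsilon>0$, one finite looping PST predicts exactly after every resolving history. Under every policy and from every start, the same tree has expected total squared error at most $80\ln n+321$ plus $\varepsilon$ times the expected number of *random* steps taken. The bound does not grow with the number of deterministic steps, and it needs no mixing, observability or exploration assumption. We show that the optimal worst-case depth for small $\varepsilon$ is $\varepsilon^{-\Theta(nd)}$, where $d$ is the smaller of $n$ and the number of action/observation pairs. For deterministic environments it is $n^{(1+o(1))n}$. We also show that the number of random steps cannot be replaced by the entropy of the observations.

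## 1. Introduction

An agent that cannot see the state of its environment must predict from history, and a finite model can retain only part of that history. Two kinds of guarantee are known. For deterministic POMDPs, Holmes and Isbell (2006) proved that a finite suffix tree with loops predicts perfectly once the history determines the state. For hidden Markov models, a fixed window has small error per timestep (Sharan et al., 2018). The first guarantee allows no randomness. The second allows errors to accumulate forever, even when nothing random happens. Holmes and Isbell suggested that their theorem should have a stochastic counterpart with an error tolerance, and left this open.

Here we prove such a counterpart for every finite POMDP. One finite looping PST is exact after resolving histories and, for all policies and horizons at once, satisfies

$$\text{expected total squared error}\ \le\ 80\ln n+321+\varepsilon\cdot\mathbb E[\text{number of random steps}].$$

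In a deterministic environment this gives the theorem of Holmes and Isbell, together with a bounded total error for histories that never resolve. The proof rests on two ideas: 1) the length of a suffix can be measured in stretches that no deterministic path explains, and 2) when history is read backward, a deterministic step only copies numbers, so it causes no rounding error.

We then prove lower bounds on the depth and size of such trees, which match the construction up to a constant factor in the exponent. They also correct a quadratic depth bound given in the original analysis. Finally, we show why some stronger error guarantees are impossible, and compare the result with other finite-memory approaches.

## 2. Problem Setup

### 2.1. Definition

An environment is a tuple $E=(S,A,O,\kappa)$ with finite sets of states, actions and observations. Taking action $a$ in state $s$ leads to state $s'$ and observation $o$ with probability $\kappa(s',o\mid s,a)$. We write $\kappa_{s,a}$ for the marginal law of the observation. The pair $(s,a)$ is *deterministic* if some $(s',o)$ has probability one, and *random* otherwise. The environment is deterministic if all its pairs are.

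The state $s_0$ has an arbitrary distribution. At time $t$, a policy chooses $a_t$ using the past actions and observations, and possibly private randomness. Then $(s_{t+1},o_t)$ is drawn from $\kappa$. We use the following notation.

- $n=|S|$, $d=\min(n,|A||O|)$ and $\ell=\ln(3n|O|)$.
- A *step* is a pair $x=ao$, and a *history* is a finite sequence of steps. We put $h_{j:t}=a_jo_j\ldots a_{t-1}o_{t-1}$ and $h_t=h_{0:t}$.
- $p_t$ is the law of $o_t$ given $h_t$ and $a_t$.
- $R_T$ counts the *random steps*, that is, the times $t<T$ at which $(s_t,a_t)$ is random.
- $\delta_o$ is the point mass at $o$, $H$ is entropy in nats, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones column.

A predictor announces a distribution $q_t$ determined by $h_t$ and $a_t$. Its error is

$$\mathrm{Err}_T=\mathbb E\sum_{t<T}\|q_t-p_t\|^2.$$

This is its excess squared loss over the optimal predictor, which knows the initial distribution and has unlimited memory, because

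$$\mathbb E\big[\|q_t-\delta_{o_t}\|^2\mid h_t,a_t\big]=\|q_t-p_t\|^2+\mathbb E\big[\|p_t-\delta_{o_t}\|^2\mid h_t,a_t\big].\tag{1}$$

**Definition.** A history *resolves* to $s$ if some state path generates it with positive probability, and every such path, from any start, ends in $s$.

In a deterministic environment this is the definition of Holmes and Isbell, and every possible continuation of a resolving history is again resolving.

### 2.2. Prediction Suffix Trees

A *looping PST* is a finite rooted tree in which each node stores a distribution on $O$ for each action. A leaf has no outgoing edges. Every other node has one outgoing edge for each step. That edge either leads to a child of its own, or *loops* to the node itself or to an ancestor.

A history is sorted by starting at the root and following its steps from newest to oldest, until a leaf is reached or the history runs out. The final node supplies the prediction. As in Ron et al. (1994), internal nodes also carry predictions, so the tree answers on every history.

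## 3. Finite Representability of Stochastic Hidden State

Throughout this section, fix $0<\varepsilon\le1$ and put

$$K=\lceil 1000\,n\ell/\varepsilon\rceil,\qquad \gamma=1/(K+1).$$

The tree will depend only on $E$ and $\varepsilon$. For the analysis we also fix an initial distribution, a policy and a horizon $T$, and write $r=\mathbb E R_T$.

We may assume that the policy is deterministic. Indeed, Bayes' rule expresses $p_t$ as the same function of $h_t$ and $a_t$ under every policy, so both $\mathrm{Err}_T$ and $r$ are averages over the private randomness. All stopping times refer to the observed history.

We begin by putting the excision argument of Holmes and Isbell in a general form.

**Definition.** A *summary* is a map $\sigma$ from histories to a finite set $\Sigma$ such that $\sigma(xw)$ is determined by the step $x$ and the value $\sigma(w)$.

**Lemma 1.** *Attach a prediction to each value of a summary, and declare some values terminal. There is a looping PST of depth less than $|\Sigma|$ with the following behavior. If $h$ has a suffix with a terminal summary, it is sorted to a leaf carrying the prediction for the shortest such suffix. Otherwise it receives the prediction for $\sigma(h)$.*

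*Proof.* The nodes are the histories $w$ whose suffixes have pairwise distinct summaries and whose proper suffixes are not terminal. These have length less than $|\Sigma|$. Node $w$ carries the prediction for $\sigma(w)$, and is a leaf if that value is terminal.

From any other node $w$, edge $x$ leads to $xw$ if that is a node. If it is not, then $\sigma(xw)=\sigma(w')$ for a unique suffix $w'$ of $w$, and the edge loops to $w'$. By induction, the current node always has the same summary as the suffix read so far. □

We therefore need a finite summary that predicts well. The first task is to decide how far back it should look. Let $g_{ao}$ be the partial map on $S$ with $g_{ao}(s)=s'$ exactly when $\kappa(s',o\mid s,a)=1$. Assign the identity map to the empty history, and put $g_{xw}=g_w\circ g_x$.

**Definition.** A history $w$ is *quiet* if $g_w$ is defined at some state. The *guess* $\hat s(h)$ is the first state, in a fixed order, in the image of $g_w$, where $w$ is the longest quiet suffix of $h$.

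Every contiguous part of a quiet history is quiet. A history that is not quiet must have involved a random step.

**Definition.** The *cuts* $j_1,\ldots,j_K$ of $h_t$ are defined from $j_0=t$ as follows. The cut $j_k$ is the largest $j<j_{k-1}$ for which $h_{j:j_{k-1}}$ is not quiet, and it is then called *proper*. If there is no such $j$, then $j_k=0$ is a *default* cut. The suffixes $h_{j_k:t}$ are the $K$ *windows* of $h_t$.

The cuts move as $t$ grows, so we compare them with a forward partition of time. Let $c_0=0$. Let $c_{i+1}$ be the first $t\in(c_i,T]$ for which $h_{c_i:t}$ is not quiet, or $T$ if there is none. These are stopping times. *Block $i$* is the interval $[c_i,c_{i+1})$.

**Lemma 2.**

*(a) At most $R_T$ indices $i\ge1$ have $c_i<T$.*

*(b) If $t$ is in block $i$, then $j_k$ is a proper cut in block $i-k$ for $k\le i$, and a default cut for $k>i$.*

*(c) Each block contains at most $n$ times $t$ with $\kappa_{\hat s(h_t),a_t}\ne\delta_{o_t}$.*

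*Proof.* If $i\ge1$ and $c_i<T$, then $h_{c_{i-1}:c_i}$ is not quiet, so block $i-1$ contains a random step. This proves (a).

If $j$ is in block $i\ge1$, then $h_{c_i:j}$ is quiet and $h_{c_{i-1}:j}$ is not. The next cut back from $j$ is therefore in block $i-1$. If $j$ is in block 0, then $h_{0:j}$ is quiet and no proper cut remains. This proves (b).

For (c), let $I_t$ be the image of $g_{h_{c_i:t}}$. Then $|I_{c_i}|=n$ and $I_{t+1}=g_{a_to_t}(I_t)$. For $t$ in block $i$, the longest quiet suffix of $h_t$ ends with $h_{c_i:t}$, so $\hat s(h_t)\in I_t$. If $\kappa_{\hat s(h_t),a_t}\neq\delta_{o_t}$, then $g_{a_to_t}$ is undefined at $\hat s(h_t)$, and $|I_{t+1}|<|I_t|$. □

Within a window we use Bayes' rule, but discount each state path for the random steps it takes. The discount is what will make finite precision sufficient. Define

$$M_{ao}(s,s')=\begin{cases}\kappa(s',o\mid s,a)&\text{if $(s,a)$ is deterministic,}\\ e^{-\gamma}\kappa(s',o\mid s,a)&\text{if $(s,a)$ is random.}\end{cases}$$

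Let $M_w$ be the product of these matrices along $w$, and let $W(w)=\mathbf 1^{\top}M_w\mathbf 1$ be the *weight* of $w$.

Let $\pi_t=\prod_{u<t}p_u(o_u)$ be the probability of $h_t$, and put $Z_i=\ln(\pi_{c_i}/\pi_{c_{i+1}})\ge0$. The entropy of $h_T$ is at most that of the full trajectory of states and observations. By the chain rule, the latter is at most $\ln n+r\ln(n|O|)$. Hence

$$\sum_i\mathbb E Z_i=\mathbb E\sum_{t<T}H(p_t)\le\ell(1+r).\tag{2}$$

The next lemma bounds the weight that the discount can remove from the true history.

**Lemma 3.** *There are random variables $D_i\ge0$ such that*

$$W(h_{j:t})\ge e^{-D_i}\,\pi_t/\pi_j\quad\text{whenever } c_i\le j\le t\le c_{i+K+1}.\tag{3}$$

*They satisfy $\mathbb E D_0\le2+2\gamma r$ and $\sum_i\mathbb E(D_i+Z_i)\le5\ell(1+r)$.*

*Proof.* Let $R^{(i)}$ count the random steps in blocks $i,\ldots,i+K$. Put

$$N_t=\mathbb E\big[e^{-\gamma R^{(i)}}\mid h_t\big],\qquad D_i=\max_{c_i\le t\le T}(-\ln N_t).$$

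Let $b_j$ be the law of $s_j$ given $h_j$, written as a row, and let $R_{j:t}$ count the random steps in $[j,t)$. Summing over state paths gives

$$W(h_{j:t})\ge b_jM_{h_{j:t}}\mathbf 1=\frac{\pi_t}{\pi_j}\,\mathbb E\big[e^{-\gamma R_{j:t}}\mid h_t\big].$$

The event $c_i\le j\le t\le c_{i+K+1}$ is determined by $h_t$, and on it $R_{j:t}\le R^{(i)}$. This proves (3).

Note that $D_i=0$ when $c_i=T$. For $z>0$, let $\tau$ be the first $t\in[c_i,T]$ with $N_t<e^{-2z}$. It exists exactly when $D_i>2z$. Conditioning on the history at $\tau$,

$$\mathbb E\big[e^{-\gamma R^{(i)}};\,D_i>2z\big]=\mathbb E[N_\tau;\,D_i>2z]\le e^{-2z}\Pr(c_i<T).$$

It follows that

$$\Pr(D_i>2z)\le\Pr(\gamma R^{(i)}>z)+e^{-z}\Pr(c_i<T).$$

Integrating over $z$ gives $\mathbb E D_i\le2\gamma\,\mathbb E R^{(i)}+2\Pr(c_i<T)$, which yields the bound on $\mathbb E D_0$.

Each random step is counted in at most $K+1$ of the $R^{(i)}$. With Lemma 2(a), this gives $\sum_i\mathbb E D_i\le2r+2(1+r)$. Now add (2) and use $\ell\ge1$. □

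For a nonzero row vector $b\ge0$, write $Q(b,a)=\sum_sb(s)\kappa_{s,a}/(b\mathbf 1)$ for the prediction it induces. A hypothesis that predicts badly must lose weight. We use a standard Hellinger supermartingale to quantify this (Vovk, 1987; Hutter & Muchnik, 2007).

**Lemma 4.** *Let $\tau\le T$ be a stopping time and $\rho$ a distribution on $S$. For $t\ge\tau$ put*

$$L_t=(\rho M_{h_{\tau:t}}\mathbf 1)\,\pi_\tau/\pi_t,\qquad \chi_t=\|Q(\rho M_{h_{\tau:t}},a_t)-p_t\|^2,$$

*with $\chi_t=0$ if $L_t=0$. There is a random variable $X\ge0$ with $\mathbb E X\le\Pr(\tau<T)$ such that*

$$L_t\le\exp\Big(2X-\tfrac14\sum_{\tau\le u<t}\chi_u\Big)\quad\text{for all }\tau\le t\le T.$$

*Proof.* Any two distributions satisfy

$$\|q-p\|^2\le4\sum_o\big(\sqrt{q(o)}-\sqrt{p(o)}\big)^2=8\Big(1-\sum_o\sqrt{q(o)p(o)}\Big).$$

Suppose $L_t>0$, and let $q=Q(\rho M_{h_{\tau:t}},a_t)$. Discounting only lowers weights, so $L_{t+1}\le L_t\,q(o_t)/p_t(o_t)$. Thus

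$$\mathbb E\big[\sqrt{L_{t+1}}\mid h_t\big]\le\sqrt{L_t}\sum_o\sqrt{q(o)p_t(o)}\le\sqrt{L_t}\,e^{-\chi_t/8}.$$

If $L_t=0$ then $L_{t+1}=0$. So $\sqrt{L_t}\exp(\frac18\sum_{\tau\le u<t}\chi_u)$ is a nonnegative supermartingale that starts at 1. Let $X$ be the logarithm of its maximum. The maximal inequality gives $\Pr(X>z\mid h_\tau)\le e^{-z}$, and $X=0$ when $\tau=T$. □

Put $Q_{j,t}=Q(\mathbf 1^\top M_{h_{j:t}},a_t)$. Our tree will imitate the average over the windows,

$$\bar q_t=\frac1K\sum_{k=1}^KQ_{j_k,t}.$$

**Lemma 5.** $\displaystyle\mathbb E\sum_{t<T}\|\bar q_t-p_t\|^2\le4\ln n+16+46\,n\ell(1+r)/K.$

*Proof.* By convexity, $\|\bar q_t-p_t\|^2\le\frac1K\sum_k\|Q_{j_k,t}-p_t\|^2$. We treat the two kinds of cut separately.

Default cuts occur only when $t<c_K$, so they contribute at most $\sum_{t<c_K}\|Q_{0,t}-p_t\|^2$. Apply Lemma 4 with $\tau=0$ and $\rho$ uniform. By (3), $L_{c_K}\ge e^{-D_0}/n$. The contribution is therefore at most $8X+4\ln n+4D_0$, whose expectation is at most $4\ln n+16+8r/K$.

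Now consider the proper cuts in block $i$, and put $\tau=c_{i+1}$. By Lemma 2(b), each time $t$ has at most one such cut $j$, and has one only if $\tau\le t<c_{i+K+1}$. Let $\Gamma_i$ be the sum of $\|Q_{j,t}-p_t\|^2$ over these pairs. It is zero if $\tau=T$.

Apply Lemma 4 at $\tau$ to the point mass at each state $s$, obtaining $L^s_t$, $\chi^s_t$ and $X^s$. The prediction $Q_{j,t}$ is a convex combination of the predictions made from these states, with coefficients

$$\omega_t(s)=\frac{(\mathbf 1^\top M_{h_{j:\tau}})(s)\,(M_{h_{\tau:t}}\mathbf 1)(s)}{W(h_{j:t})}\le n\,e^{D_i}\frac{\pi_j}{\pi_\tau}L^s_t\le n\,e^{D_i+Z_i}L^s_t.$$

Here we used (3) and $\pi_j\le\pi_{c_i}$. The last bound does not involve $j$, so it holds however the cut moves within the block. Put

$$B_s=\ln n+D_i+Z_i+2X^s,\qquad Y^s_t=\sum_{\tau\le u<t}\chi_u^s,\qquad \psi_s(y)=\min(1,e^{B_s-y/4}).$$

Then $\omega_t(s)\le\psi_s(Y_t^s)$. The function $\psi_s$ is nonincreasing, and the increments $\chi_t^s$ of $Y^s_t$ are at most 2. By convexity,

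$$\Gamma_i\le\sum_s\sum_{\tau\le t<T}\chi_t^s\,\psi_s(Y^s_t)\le\sum_s\int_0^\infty\psi_s(y-2)\,dy=\sum_s(4B_s+6).$$

Hence

$$\mathbb E\Gamma_i\le n\big[(4\ln n+14)\Pr(c_{i+1}<T)+4\,\mathbb E(D_i+Z_i)\big].$$

Lemmas 2(a) and 3 give $\sum_i\mathbb E\Gamma_i\le38\,n\ell(1+r)$. Divide by $K$ and add the contribution of the default cuts. □

It remains to compute with finite precision. We first choose an $n\times d$ matrix $F$ whose rows are distributions, and linear maps $\Lambda_a$ that send row $s$ of $F$ to $\kappa_{s,a}$.

- If $d=n$, take $F=I$ and $\Lambda_ay=\sum_sy(s)\kappa_{s,a}$.
- Otherwise take $F(s,ao)=\kappa_{s,a}(o)/|A|$ and $(\Lambda_ay)(o)=|A|\,y(ao)$.

In both cases $\|\Lambda_ay\|\le d\|y\|_1$. The entries of $U_w=M_wF$ lie in $[0,1]$ and sum to $W(w)$. When this weight is positive,

$$Q(\mathbf 1^\top M_w,a)=\Lambda_a\big(\mathbf 1^\top U_w/W(w)\big).$$

Put $\eta=K^{-6}$. Let $\operatorname{rd}$ round each entry of a matrix down to the grid

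$$\{0\}\cup\{e^{-i\eta}:i=0,1,\ldots,3K^8\},$$

which has at most $K^9$ points. Define $\tilde U_w=\operatorname{rd}(F)$ for empty $w$, and $\tilde U_{xw}=\operatorname{rd}(M_x\tilde U_w)$. Let $\tilde W(w)$ be the sum of the entries of $\tilde U_w$.

**Definition.** Put $G=K^2+K+1$. A history $w$ is *reliable* if $\tilde W(w)\ge e^{-G}$. In that case $\phi(w)$ is the vector $\mathbf 1^\top\tilde U_w/\tilde W(w)$ with its coordinates rounded down to multiples of $K^{-3}$.

**Lemma 6.** *Let $w$ be a history of any length. If $w$ is reliable, then $\|\Lambda_a\phi(w)-Q(\mathbf 1^\top M_w,a)\|\le1/K$ for every action $a$. If it is not, then $W(w)<2e^{-G}$.*

*Proof.* Put $\alpha=e^{-2K^2}$, $\theta=e^{-3K^2}$ and $\beta=\eta/\gamma$. For $y\in[0,1]$ we have $\operatorname{rd}(y)\ge e^{-\eta}y-\theta$. Also $\theta\le(1-e^{-\gamma})\alpha$, since $1-e^{-\gamma}\ge1/(K+2)$.

We claim that corresponding entries $y$ of $U_w$ and $\tilde y$ of $\tilde U_w$ satisfy

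$$e^{-\eta}y^{1+\beta}-\alpha\le\tilde y\le y.\tag{4}$$

The upper bound is immediate, and the lower bound holds for empty $w$. Prepend a step $ao$ and consider an entry in row $s$.

If $(s,a)$ is deterministic, row $s$ of $M_{ao}$ is zero or a unit vector. The pair $(y,\tilde y)$ is then $(0,0)$ or a copy of an earlier pair, and rounding changes nothing.

If $(s,a)$ is random, then $y=e^{-\gamma}\sum_{s'}\lambda_{s'}y_{s'}$. Here the $y_{s'}$ are earlier entries, and the numbers $\lambda_{s'}=\kappa(s',o\mid s,a)$ sum to at most 1. Apply Jensen's inequality, placing any missing mass at zero. Since $\gamma\beta=\eta$, the new value before rounding is at least

$$e^{-\gamma}\Big(e^{-\eta}\big(\textstyle\sum_{s'}\lambda_{s'}y_{s'}\big)^{1+\beta}-\alpha\Big)=y^{1+\beta}-e^{-\gamma}\alpha.$$

After rounding it is at least $e^{-\eta}y^{1+\beta}-e^{-\gamma}\alpha-\theta$. This proves (4).

If $y\ge\alpha$, then $1-e^{-\eta}y^\beta\le\eta+2K^2\beta\le K^{-2}$. If $y<\alpha$, then $y-\tilde y<\alpha$. In both cases $y-\tilde y\le y/K^2+\alpha$. Now sum over the entries, and use $nd\alpha\le e^{-G}/K^2$:

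$$W(w)-\tilde W(w)\le2W(w)/K^2\quad\text{whenever }W(w)\ge e^{-G}.$$

In particular, $W(w)\ge2e^{-G}$ implies that $w$ is reliable.

If $w$ is reliable, then $W(w)\ge e^{-G}$. The vectors $\mathbf 1^\top\tilde U_w/\tilde W(w)$ and $\mathbf 1^\top U_w/W(w)$ differ in $\|\cdot\|_1$ by at most $2(W(w)-\tilde W(w))/W(w)\le4/K^2$. The rounding in $\phi$ adds at most $d/K^3\le1/K^2$. After applying $\Lambda_a$, the distance is at most $5d/K^2\le1/K$. □

**Theorem 1.** *Let $E$ be any finite POMDP, let $0<\varepsilon\le1$, and let $K=\lceil1000\,n\ell/\varepsilon\rceil$. There is a looping PST of depth less than $K^{18nd}$ with the following properties under every initial distribution and every policy.*

*(a) Whenever $h_t$ is resolving, it is sorted to a leaf whose prediction is exact for every action.*

*(b) For every horizon $T$,*

$$\mathrm{Err}_T\le80\ln n+321+\varepsilon\,\mathbb E R_T.$$

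*Proof.* We give a summary and its predictions, and then bound the error.

*The summary.* For a history $h$, record:

1. the matrix $\tilde U_h$;
2. the number of proper cuts and, while this is less than $K$, the map $g_u$, where $u$ is the quiet part of $h$ before the oldest proper cut ($u=h$ if there is none);
3. the sum of $\phi$ over the reliable windows at proper cuts, and a bit saying whether any window at a proper cut is unreliable;
4. the guess $\hat s(h)$;
5. for each start state, the set of possible end states along $h$, recorded as "none", as a single state, or as "several".

Prepending a step $x$ preserves the windows at proper cuts. If there are fewer than $K$ of them, $xh$ becomes a new one exactly when $g_u\circ g_x$ is nowhere defined. Item 3 is then updated from $\tilde U_{xh}$, and the map is reset to the identity. The guess is read from item 2 until the first proper cut appears, and is unchanged from then on. Item 5 is updated by taking unions over successors under $x$. So this is a summary, and its number of values is at most

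$$K^{9nd}\cdot(K+1)(n+1)^n\cdot2(K^4+1)^d\cdot n\cdot(n+2)^n\le K^{9nd+2n+5d+2}\le K^{18nd}.$$

*The predictions.* A value is terminal if item 5 shows that $h$ resolves to some $s$. It then predicts $\kappa_{s,a}$. Other values use the following rule, which can be evaluated because default windows equal $h$ and are covered by item 1.

- If some window is unreliable, predict $\kappa_{\hat s(h),a}$.
- Otherwise apply $\Lambda_a$ to the average of $\phi$ over the $K$ windows, and let $\hat q$ be the Euclidean projection of the result onto the probability simplex. If $\hat q$ is within $2/K$ of a point mass, predict that point mass. If not, predict $\hat q$.

Lemma 1 gives a tree of the stated depth. A resolving suffix of $h_t$ identifies $s_t$, so any leaf that is reached predicts exactly. This proves (a). For (b), it now suffices to bound the error when the rule above is used at every time. Write $q_t$ for its output.

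*Times with an unreliable window.* Let such a time $t$ lie in block $i'$, and let the window begin in block $i$. Lemma 2(b) gives $i'-K\le i\le i'$. By (3) and Lemma 6,

$$\exp(-D_i-Z_i-\cdots-Z_{i'})<2e^{-G}.$$

Thus the sum of $D_u+Z_u$ over $\max(0,i'-K)\le u\le i'$ exceeds $K(K+1)$. Each index $u$ occurs in at most $K+1$ of these sums. So at most $\frac1K\sum_u(D_u+Z_u)$ blocks contain a time with an unreliable window.

Whether $t$ is such a time is determined by $h_t$. By (1), we may therefore charge it $\|q_t-\delta_{o_t}\|^2$ in place of its error. By Lemma 2(c), these charges total at most $2n$ in each block. By Lemma 3, their expected sum is at most $10\,n\ell(1+r)/K$.

*Times with all windows reliable.* Put $\xi=1/K$ and $\Delta=\|\bar q_t-p_t\|$. Let $v$ be the distance from $p_t$ to a nearest point mass. Projection does not increase distances, so Lemma 6 gives $\|\hat q-\bar q_t\|\le\xi$. Hence $\|q_t-\bar q_t\|\le3\xi$.

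If $\Delta+v\le\xi$, the rule outputs that point mass, and the error is $v^2\le\xi v$. Otherwise $\xi^2\le\xi\Delta+\xi v$, which implies $\xi^2\le\Delta^2+2\xi v$. The error is then at most $2\Delta^2+18\xi^2$. In both cases,

$$\|q_t-p_t\|^2\le20\Delta^2+36\,\xi v.$$

Moreover $v\le\sqrt2\,(1-\max_op_t(o))\le\sqrt2\,H(p_t)$.

Adding the two kinds of time, and using Lemma 5 and (2),

$$\mathrm{Err}_T\le80\ln n+320+(10+920+51)\frac{n\ell(1+r)}K\le80\ln n+320+\varepsilon(1+r).$$

Since $\varepsilon\le1$, this proves (b). □

For a deterministic environment, part (a) is Theorem 1 of Holmes and Isbell. Part (b) then bounds the total error over an infinite run, with no resolving history assumed.

## 4. Optimality Results

We next show that the depth in Theorem 1 is necessary, up to the constant in the exponent. A tree reads the end of a history first. It must therefore remember the answers to many questions before it learns which one was asked.

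**Definition.** For $k\ge2$ and $m\ge1$, the environment $E_{k,m}$ has observations $1,\ldots,k$ and states $y_1,\ldots,y_k,z_0,\ldots,z_m$, so $n=k+m+1$. It has five actions. The first four always emit 1 and leave unmentioned states fixed.

- **rotate** sends each $y_i$ to $y_{i+1}$, cyclically.
- **load** sends $z_0$ to $y_1$.
- **shift** sends $z_i$ to $z_{i-1}$ for $i\ge1$.
- **mix** sends $z_0$ to $y_1$ with probability $1/k$, and otherwise leaves it fixed.
- **test** emits $i$ from $y_i$ and 1 from the other states, and sends every state to $z_m$.

We identify a test-free action sequence $w$ with the history it generates. Let $f_w(s)$ be the law of the outcome of a test made after running $w$ from $s$. The *content* of $w$ is $(f_w(z_1),\ldots,f_w(z_m))$. The empty history has content $(\delta_1,\ldots,\delta_1)$.

Prepending an action changes $f_w$ as follows. A rotate cycles the point masses $f_w(y_i)$. A load replaces $f_w(z_0)$ by $f_w(y_1)$, and a mix replaces it by $(1-\frac1k)f_w(z_0)+\frac1kf_w(y_1)$. Only a shift changes the content: it inserts $f_w(z_0)$ at the front and drops the last entry.

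Call a distribution *attainable* if it is obtained from a point mass by finitely many maps $p\mapsto(1-\frac1k)p+\frac1k\delta_i$. Starting from any $w$, we can place any attainable distribution at $z_0$ without changing the content. Point masses need no mix.

The attainable distributions are dense. Indeed, every distribution has a coordinate of at least $1/k$, so it is the image of a distribution under one of these maps. Repeat this $N$ times and replace the last preimage by $\delta_1$. The resulting error is at most $\sqrt2(1-\frac1k)^N$.

**Lemma 7.** *Let $V$ be a set of $v\ge2$ attainable distributions that contains $\delta_1$. Suppose a looping PST sorts test-free histories with different contents in $V^m$ to different nodes. Then it has depth at least $v^m-1$, and at least $2^{v^m/2}/v^m$ nodes. If $V$ consists of point masses, the same holds with mix removed.*

*Proof.* Inserting an element at the front and dropping the last defines the de Bruijn graph on $V^m$. This graph has $(v!)^{v^{m-1}}/v^m\ge2^{v^m/2}/v^m$ Hamiltonian cycles (van Aardenne-Ehrenfest & de Bruijn, 1951). Each gives a different Hamiltonian path from $(\delta_1,\ldots,\delta_1)$.

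For such a path, build a history by prepending actions so that the contents of its successively longer suffixes follow the path. Sorting this history passes through $v^m$ phases, one for each content. By hypothesis, no node is visited in two phases.

During sorting, every ancestor of the current node has already been visited. The first node of each phase after the initial one is new, so it is entered by a child edge. No later loop leads to a proper ancestor of it, since those ancestors belong to earlier phases. The first nodes of all the phases therefore lie, in order, on the branch to the final node. This proves the depth bound.

By hypothesis, each visited node determines the content with which it is visited. The branch to the final node thus determines the Hamiltonian path, so different paths end at different nodes. □

**Theorem 2.**

*(a) Let $0<\varepsilon\le1/(16k^6)$ and $J=\varepsilon^{-m(k-1)/4}$. Suppose a looping PST for $E_{k,m}$ satisfies $\mathrm{Err}_T\le C+\varepsilon\,\mathbb E R_T$ for some constant $C$, all policies and all $T$. Then it has depth at least $J-1$ and $2^{\Omega(J)}$ nodes.*

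*(b) Remove mix from $E_{k,m}$, leaving a strongly connected deterministic environment. A looping PST that is exact after every resolving history has depth at least $k^m-1$, and at least $2^{k^m/2}/k^m$ nodes.*

*Proof.* For (a), let $N=\lfloor1/(2\sqrt{\varepsilon k})\rfloor$. The distributions whose coordinates are multiples of $1/N$ have pairwise distances at least $\sqrt2/N>2\sqrt{\varepsilon k}$. Choosing the first $k-1$ numerators freely in $\{0,\ldots,\lfloor N/k\rfloor\}$ shows that their number is at least

$$\Big(\frac{N+1}k\Big)^{k-1}\ge\big(2k^{3/2}\sqrt\varepsilon\big)^{-(k-1)}\ge\varepsilon^{-(k-1)/4}.$$

Keep $\delta_1$, and perturb the others into attainable distributions so that all distances still exceed $2\sqrt{\varepsilon k}$. Call the resulting set $V$.

Suppose $w$ and $w'$ have contents in $V^m$ that differ in position $i$, but are sorted to the same node. Consider a policy that performs one test and then plays rounds. In each round it shifts $m-i$ times, runs $w$ or $w'$ according to a fair coin, and tests.

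At the closing test, $p_t$ is $f_w(z_i)$ or $f_{w'}(z_i)$. Given the earlier history, the tree makes the same prediction in both cases. Its expected error in the round is therefore at least

$$\tfrac14\|f_w(z_i)-f_{w'}(z_i)\|^2>\varepsilon k.$$

The only random step is a mix at $z_0$. Each one leaves $z_0$ with probability $1/k$, and there is no return before the test. So a round has at most $k$ random steps in expectation. Let the policy play sufficiently many rounds and then rotate forever. For large $T$ this contradicts the assumed bound. Lemma 7 therefore applies, with $v^m\ge J$.

For (b), take $V=\{\delta_1,\ldots,\delta_k\}$. A test followed by $m-i$ shifts and then $w$ is a resolving history, after which the correct prediction for a test is $f_w(z_i)$. Histories with different contents must thus be sorted to different nodes, and Lemma 7 applies again. □

If $2\le k\le m$, then $m(k-1)/4\ge nd/120$. If also $\varepsilon\le n^{-6}$, then part (a) applies and $K=\varepsilon^{-O(1)}$. A tree of depth $D$ has at most $(5k)^{D+1}$ nodes here. In this range, **the optimal depth and the logarithm of the optimal number of nodes are both $\varepsilon^{-\Theta(nd)}$**.

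For a deterministic environment, Lemma 1 with the summary $g_w$ gives depth less than $(n+1)^n$. Part (b) with $k=\lceil n/\ln n\rceil$ shows that **the optimal worst-case depth is $n^{(1+o(1))n}$**. Even with two observations, depth $2^{n-3}-1$ can be necessary. The proof of Lemma 2 in Holmes and Isbell (2006) states a bound of $(n+1)^2$, which comes from miscounting the maps on states. No construction achieves that bound, although their finiteness conclusion is unaffected.

### 4.1. The Form of the Error Bound

The logarithmic term is necessary for a tree that serves every initial state. Take a deterministic cycle of $n=2^b$ states that emits a binary de Bruijn sequence. Averaged over start states, its first $b$ observations are independent fair bits. For some fixed start, the error is therefore at least $b/2$, while $R_T=0$.

Loops are necessary too, for the reason Holmes and Isbell gave. Suppose a deterministic environment lets the agent set a bit, wait, and read the bit. A tree without loops can be made to err in every round by waiting longer than its depth.

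One might hope to charge only for randomness that is visible in the observations. One might also hope for uniform accuracy on all histories that determine the belief state. Both fail. The example below adapts a classical obstruction for probabilistic automata (Paz, 1971), using the coin competition of Freivalds (1981).

**Theorem 3.** *There is a four-state POMDP in which every finite looping PST has the following two defects.*

*(a) After some history that determines the belief state exactly, it misstates the probability of an observation by more than $1/3$.*

*(b) There is no constant $C$ such that $\mathrm{Err}_T\le C\big(1+\mathbb E\sum_{t<T}H(p_t)\big)$ for all policies and horizons.*

*Proof.* The states are *live*, *idle*, $y_0$ and $y_1$. The action **toss** sends *live* to *live* or *idle* with equal probability. For $b\in\{0,1\}$, the action **claim**$_b$ sends *live* to $y_b$ and *idle* to *live*. These actions emit 0 and fix the other states. The action **test** emits 1 from $y_1$ and 0 from the other states, and sends every state to *live*. Any history containing a test determines the belief state, whatever the initial distribution.

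Let $w_{i,j}=(\text{toss}^i\,\text{claim}_1\,\text{toss}^j\,\text{claim}_0)^N$. As $N\to\infty$, the probability that $w_{i,j}$ takes *live* to $y_1$ tends to

$$\frac{2^{-i}}{2^{-i}+(1-2^{-i})2^{-j}}.$$

Suppose the tree has $\nu$ nodes, and let $i$ be a positive multiple of $\nu!$. From any node, reading $i$ tosses has the same effect as reading $2i$, where leaves are treated as absorbing. So $w_{i,2i}$ and $w_{2i,i}$ are sorted to the same node.

Precede each of them by a test. For large $i$ and then large $N$, the probabilities that the next test emits 1 are arbitrarily close to 1 and to 0, respectively. The tree makes the same prediction for both, which proves (a).

For (b), play rounds as in Theorem 2, choosing between these two sequences by a fair coin. The expected error per round is at least $1/3$, while the sum of $H(p_t)$ over a round can be made arbitrarily small. □

In these rounds the error of a fixed tree grows linearly with $\mathbb E R_T$. The term $\varepsilon\,\mathbb E R_T$ therefore cannot be replaced by a sublinear one.

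## 5. Analysis of Related Approaches

Finite-memory predictors can be compared by the environments they cover and by the quantity with which their error grows.

### 5.1. Looping PSTs

Holmes and Isbell (2006) introduced looping PSTs, resolving histories and excision. Lemma 1 is their construction with a general summary in place of a map on states. Daswani et al. (2012) used looping suffix trees as feature maps for reinforcement learning beyond the deterministic setting, and evaluated them experimentally. We know of no earlier error bound for these trees in general POMDPs that scales with the number of random steps.

### 5.2. Fixed Windows and Rounded Filters

The closest general guarantee is that of Sharan et al. (2018). For an $n$-state hidden Markov model, a window of length $(\log n)/\varepsilon$ has average KL error at most $\varepsilon$, regardless of mixing. Park and Tu (2026) extend this approach to continuous and controlled systems. Averaging predictions over several window lengths, as we do in Lemma 5, is also used by Han et al. (2024).

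These window guarantees charge for every timestep. Theorem 1 replaces $T$ by $\mathbb E R_T\le T$, uniformly over policies, which no fixed window can do. When almost every step is random, fixed windows remain preferable, since they are much shallower and control the stronger KL loss.

Other guarantees rely on the filter forgetting its past. Kara and Yüksel (2022) obtain near-optimal finite-window policies under filter stability. Feng and Meng (2026) obtain accuracy at every time by rounding the filter of a hidden Markov model with strictly positive transitions. There, contraction keeps rounding errors small. Lemma 6 needs no contraction: errors arise only at random steps, and the discount limits how many of those matter.

### 5.3. Probabilistic Automata and Reversal

Kesten's example, reported by Paz (1971), shows that a probabilistic automaton need not be uniformly approximable by a finite automaton. Chadha et al. (2018) prove that approximability by a regular language is undecidable, and that it holds for classes such as the polynomially ambiguous automata. Theorem 3 carries the classical obstruction over to prediction. Theorem 1 gives a guarantee that survives it in every environment.

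The exponential cost of reading an automaton with output backward is known (Davies, 2017). Theorem 2 concerns the further cost of arranging such a machine as a tree with loops. It shows that a single branch must be exponentially long and that the number of nodes is doubly exponential.

## 6. Discussion and Future Work

Every finite POMDP has a finite looping PST that is exact after resolving histories. Apart from a logarithmic term, its total error is an arbitrarily small fraction of the number of random steps. We have also determined the worst-case depth and size of such trees, up to a constant factor in the exponent.

Several questions remain. Our construction uses the parameters of the environment, so it establishes representability and does not give a learning algorithm. The lower bounds suggest that a learner should store the summary rather than the tree, since the summary takes only $O(nd\log K)$ bits while a history is read. We have not determined the best constant in the exponent. We also do not know whether the squared error in Theorem 1 can be replaced by total variation distance.

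## References

Chadha, R., Sistla, A. P., & Viswanathan, M. (2018). Approximating probabilistic automata by regular languages. *27th EACSL Annual Conference on Computer Science Logic* (pp. 14:1–14:23).

Daswani, M., Sunehag, P., & Hutter, M. (2012). Feature reinforcement learning using looping suffix trees. *Tenth European Workshop on Reinforcement Learning*, PMLR 24 (pp. 11–24).

Davies, S. (2017). State complexity of reversals of deterministic finite automata with output. arXiv:1705.07150.

Feng, P., & Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Freivalds, R. (1981). Probabilistic two-way machines. *Mathematical Foundations of Computer Science* (pp. 33–45). Springer.

Han, Y., Jiang, T., & Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Holmes, M. P., & Isbell, Jr., C. L. (2006). Looping suffix tree-based inference of partially observable hidden state. *23rd International Conference on Machine Learning* (pp. 409–416).

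Hutter, M., & Muchnik, A. (2007). On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, *382*, 247–261.

Kara, A. D., & Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, *23*.

Park, S., & Tu, S. (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

Paz, A. (1971). *Introduction to probabilistic automata.* Academic Press.

Ron, D., Singer, Y., & Tishby, N. (1994). The power of amnesia. *Advances in Neural Information Processing Systems* (pp. 176–183).

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *50th ACM Symposium on Theory of Computing*. arXiv:1612.02526.

van Aardenne-Ehrenfest, T., & de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, *28*, 203–217.

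Vovk, V. G. (1987). On a randomness criterion. *Soviet Mathematics Doklady*, *35*, 656–660.
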